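\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Gradient Descent on the Edge of Stability Can Converge
Logarithmically Slowly for Overparametrised Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a flattest minimum of an overparametrised least squares problem, existing
theory divides gradient descent (GD) into three regimes. Below the critical step
size GD stabilises in polynomial time, at that step size it converges at rate
$t^{-1/2}$, and just above it GD approaches an orbit of period two. The theory
assumes that the top Hessian eigenvalue is simple. We show that all three
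conclusions can fail when two eigenvalues cross at the flattest minimum, even if
the sharpness is strongly convex. For each $m\geq2$ we construct a polynomial
problem with three parameters and two outputs on which, from almost every
nearby initialisation: (a) at distance $\delta$ below the critical step size,
instability lasts for $\exp(\Omega(\delta^{-1+1/m}))$ iterations; (b) at the
critical step size, GD converges to the flattest minimum at rate
$\Theta((\log t)^{-1/(2m-2)})$; and (c) just above it, the loss spikes forever
and GD approaches no periodic orbit. The same mechanism operates in weighted
rank-one completion of a $2\times2$ matrix. There we determine the critical rate
to be $\Theta(t^{-(2-5w)/(4-7w)})$ for every weight $0<w<2/5$, so that every
exponent in $(0,1/2)$ occurs.
\end{abstract}

\section{Introduction}

Consider gradient descent (GD)
\begin{equation}
\theta\mapsto\theta-\eta\nabla\ell(\theta),\qquad
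\ell(\theta)=\tfrac12\|f(\theta)\|^2,\qquad f:\RB^p\to\RB^q,\quad p>q,
\end{equation}
where the target has been absorbed into $f$. If $0$ is a regular value of $f$,
the global minima form a manifold $M$ of codimension $q$. Let $\lambda$ be the
\emph{sharpness}, the largest eigenvalue of $\nabla^2\ell$ along $M$, and let
$\theta_*$ minimise it, with value $\lambda_*$. A minimum is linearly unstable
once $\eta\lambda>2$. Step sizes near $2/\lambda_*$ therefore give a local model
of training on the \emph{edge of stability} \cite{cohen} and of its bias toward
flat minima.

MacDonald, Min, Palma, Tarmoun, Xu and Vidal \cite{source} give three
convergence theorems for this model when $q=1$. If $\eta\lambda_*=2-\delta$, the
instability ends after a time polynomial in $1/\delta$. If $\eta\lambda_*=2$,
the iterates approach $\theta_*$ at rate $\Theta(t^{-1/2})$. If $\eta\lambda_*$
is slightly larger, they converge linearly to an orbit of period two. They ask
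what happens in higher codimension. MacDonald and Vidal \cite{sequel} extend the
three theorems to every $q$, provided that the top eigenvalue is simple at the
flat minimum.

Simplicity is a real restriction, since minimising a largest eigenvalue tends to
make eigenvalues coalesce \cite{pataki}. It might nevertheless seem to be a
technical one. When two eigenvalues cross at $\theta_*$ with opposite slopes,
the sharpness grows linearly away from $\theta_*$, and one would expect the bias
toward $\theta_*$ to become stronger.

We prove that convergence can instead become far slower, already for $q=2$ and
$p=3$, the smallest dimensions in which a crossing is possible. The two sharp
directions take turns to be unstable. While one grows, the other shrinks slightly
faster, and so takes longer to recover when its turn comes.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\centering
When two eigenvalues cross at the flattest minimum, GD can be reduced to making
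progress in \emph{increasingly rare loss spikes}. Its critical rate then has
\emph{no universal exponent}, and need not be a power law.}}
\end{center}

\myparagraph{Paper contributions} Our results hold for every initialisation near
$\theta_*$ outside an explicit null set.
\begin{enumerate}
\item For weighted rank-one matrix completion, we determine the critical rate as
a function of the weight $w<2/5$. For $2/5<w<1/2$ we show that GD at the critical
step size is driven away from the flattest minimum.
\item We construct polynomial problems of codimension two on which:
\begin{enumerate}
\item the \emph{subcritical} transient lasts at least
$\exp(\delta^{-1+\epsilon})$ steps, for any prescribed $\epsilon>0$;
\item the \emph{critical} rate is $(\log t)^{-1/2}$, or an arbitrarily small
power of $1/\log t$;
\item the \emph{supercritical} iterates are not asymptotically periodic, however
close $\eta$ is to the threshold.
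\end{enumerate}
\item We verify that these problems retain the geometric hypotheses of
\cite{source}, except for differentiability of the sharpness at $\theta_*$.
\end{enumerate}

\section{Related work}

\myparagraph{GD with large learning rates} Oscillation in a sharp direction
lowers the sharpness. This is the self-stabilisation mechanism of \cite{damian},
and each of our spikes is a small catapult in the sense of \cite{catapult}. The
closest convergence theorems are those of \cite{source,sequel}. Mulayoff and
Stich \cite{mulayoff} and Gan \cite{gan} give a fourth-order criterion for stable
oscillation, also for a simple top eigenvalue. Our examples satisfy the
inequality in that criterion along every top eigenvector.

Several simultaneously critical eigenvalues are modelled by central flows
\cite{central} and appear in the branching analysis of period-two orbits in
\cite{litman}. Berthier \cite{berthier} formally derives a self-stabilisation
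system for several eigenvalues and explains why its fluctuations persist. The
delay with which a decayed oscillation recovers is discussed in \cite{regis}. We
know of no earlier example of a continuously varying exponent or a logarithmic
rate in the critical regime.

\myparagraph{Heteroclinic cycles} Symmetry can produce attracting cycles of
saddle points with growing residence times \cite{may,gh,agh}, and we borrow this
idea. In our critical regime the saddles are global minima, and the cycle shrinks
to a point while the residence times grow. The rate is decided by the competition
between these two effects. Our energy function is built by the classical
Poincar\'e--Lyapunov method of focal values \cite{romanovski}, and the two effects
are compared through an analogue of the virial identity of mechanics. All proofs
are self-contained.

\section{Theoretical setting}

\subsection{Notation}

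For a function $F$ of the parameters, $F'$ is its value after one GD step,
$\Delta F:=F'-F$, and $F_t:=F(\theta_t)$. We write $a\asymp b$ or $a=\Theta(b)$
if $a/b$ lies between two positive constants. The letters $c,C$ denote positive
constants which may depend on the problem and change from line to line. Constants
in asymptotics as $t\to\infty$ may also depend on the orbit.

\subsection{Problem setting}

Fix $w\in(0,1/2)$ and write $s:=y_1^2+y_2^2$ and $d:=y_1^2-y_2^2$.

\myparagraph{Rank-one matrix completion} Fit the matrix $(u,y_2)^T(v,y_1)$ to the
three observed entries of
$\left(\begin{smallmatrix}1&0\\0&*\end{smallmatrix}\right)$, giving the nonzero
entry weight $w$:
\begin{equation}\tag{A}
f(u,v,y_1,y_2):=\big(\sqrt w\,(uv-1),\;uy_1,\;vy_2\big),\qquad
\theta_*:=(1,1,0,0).
\end{equation}
This is two-layer scalar factorisation with two extra observations. We take $M$
to be the component of $f^{-1}\{0\}$ through $\theta_*$, and set
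$\xi:=\frac12\log(u/v)$.

\myparagraph{A family of codimension two} Let $h(\xi):=1+\xi+\xi^2/2$. Let
$\varphi(s)=1-s/(4w)+O(s^2)$ be a polynomial which is positive on $[0,\infty)$,
and set
\begin{equation}\tag{B}
f(\xi,y_1,y_2):=\varphi(s)\big(h(\xi)y_1,\;h(-\xi)y_2\big),\qquad\theta_*:=0.
\end{equation}

The following properties parallel Assumptions 3.1--3.4 of \cite{source}. They are
verified in Appendix \ref{app:case}.

\begin{proposition}\label{prop:geometry}
In both problems $\lambda_*=1$, and the top eigenspace at $\theta_*$ is the
$(y_1,y_2)$-plane. Moreover:
\begin{enumerate}
\item $f$ is polynomial and $0$ is a regular value of $f$.
\item A line through $\theta_*$ orthogonal to $M$ is invariant under GD.
\item At $\theta_*$, for $\eta=2$ and every unit top eigenvector $n$,
\begin{equation}\label{eq:flip}
\tfrac\eta2\big\langle\nabla^3\ell[n,n],(\nabla^2\ell)^\dagger
\nabla^3\ell[n,n]\big\rangle-\tfrac\eta6\nabla^4\ell[n,n,n,n]>0.
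\end{equation}
\item $\lambda$ is geodesically strongly convex on all of $M$. Its unique minimum
is $\theta_*$, where it has a corner.
\end{enumerate}
\end{proposition}

The coefficient \eqref{eq:flip} is that of \cite{mulayoff,gan}. In codimension one
it reduces to the coefficient in Assumption 3.3 of \cite{source} at
$\eta=2/\lambda$.

Call a point \emph{admissible} if $y_1y_2\neq0$ and $(\xi,d)\neq(0,0)$. This
excludes a closed null set, on which a symmetry leaves at most one sharp direction
active.

\section{A normal form for gradient descent about an eigenvalue crossing}

Set $\alpha:=\log(\eta-1)$, which equals $\eta\lambda_*-2$ to first order. In both
problems GD acts multiplicatively on $y_1$ and $y_2$. For small $\alpha$, we may
thus define analytic functions $g$ and $x$ near $\theta_*$ by
\begin{equation}\label{eq:mult}
y_1'=-e^{g+x}y_1,\qquad y_2'=-e^{g-x}y_2.
\end{equation}
The function $x$ is approximately $4\xi$ and measures position along $M$. With a
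constant $N=N(\alpha)>0$ given in Appendix \ref{app:normal}, put
\[
S:=Ns,\quad D:=Nd,\quad P:=2N|y_1y_2|,\quad E:=2x^2+S,\quad r:=\sqrt E,\quad
\varepsilon:=|\alpha|+r.
\]
Then $S^2=D^2+P^2$. We also need the constants
\begin{equation}\label{eq:constants}
\kappa:=\frac1{8w}>\frac14,\qquad\rho_1:=\frac{2-5w}{12w},\qquad
\sigma:=2\kappa-\rho_1=\frac{\rho_1}2+\frac58>0.
\end{equation}

\begin{theorem}[Normal form]\label{thm:normal}
For each problem there are a neighbourhood $U$ of $\theta_*$ and, for all small
$|\alpha|$, a set $\TC\subset U$ on which $E\asymp\|\theta-\theta_*\|^2$,
$S\asymp\ell$, and
\begin{align}
g&=\alpha-\tfrac14x^2-\kappa S+O(\varepsilon E),\label{eq:g}\\
\Delta x&=-\tfrac12D-\tfrac14xS+O(\varepsilon|x|S+E|D|).\label{eq:x}
\end{align}
GD maps admissible points of $U$ to admissible points. An admissible orbit which
remains in $U$ enters $\TC$, and no orbit leaves $\TC$ without leaving $U$. Given a
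neighbourhood $U_1\subset U$ of $\theta_*$, every admissible orbit starting close
enough to $\theta_*$, uniformly in $\alpha$, enters $\TC$ before leaving $U_1$.
\end{theorem}

At $\alpha=0$ the leading terms are those of the vector field
\begin{equation}\label{eq:L}
L:=-\tfrac12D\,\partial_x+2xD\,\partial_S+2xS\,\partial_D,
\end{equation}
a form of Euler's rigid body equations. It conserves both $E$ and $P$, so
convergence is decided at higher order.

\begin{theorem}[Energy law]\label{thm:energy}
In each of the cases below there is a function $H=(1+O(\varepsilon))E$ such that,
on $\TC$,
\begin{equation}\label{eq:energy}
\Delta H=S(2\alpha-\rho E^m)-\sigma P^2
+O\big(\varepsilon(|\alpha|S+E^mS+P^2)\big).
\end{equation}
\begin{enumerate}
\item Problems (A) and (B), with $m=1$ and $\rho=\rho_1$.
\item For any integer $m\geq2$, problem (B) with $w=2/5$ and a suitable $\varphi$
of degree $m+1$, with $\rho=1$. We call this problem $(\mathrm B_m)$.
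\end{enumerate}
\end{theorem}

\begin{proof}[Outline of proof]
Polynomial corrections to $E$ remove every term of $\Delta E$ except multiples of
$P^2$ and the terms $E^nS$. The coefficient of $E^nS$ can then be set at will
through the coefficient of $s^n$ in $\varphi$. Appendix \ref{app:normal} proves
both theorems.
\end{proof}

The following heuristic explains the rates at $\alpha=0$. Let
\[
\Lambda:=\log(E/P),
\]
which measures how far the smaller of $y_1,y_2$ has decayed. While $x>0$ and the
loss is negligible, $|y_1|$ grows at rate $x-x^2/4$ and $|y_2|$ decays at rate
$x+x^2/4$. After about $\Lambda/|x|$ steps, $y_1$ causes a spike which reverses the
sign of $x$, and the roles are exchanged. Each round multiplies $\Lambda$ by about
$1+|x|/2$.
\begin{enumerate}
\item If $m=1$, a round lowers $|x|$ by about $2\rho x^2$. The $n$th spike then has
$|x|\approx1/(2\rho n)$ and occurs at a time of order $n^{2+1/(4\rho)}$.
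\item If $m\geq2$, a round lowers $|x|$ only by order $x^{2m}$. The waiting times
then grow exponentially in $|x|^{-(2m-2)}$.
\end{enumerate}

\section{Convergence theorems}

In each theorem, $\theta_0$ is any admissible point of a sufficiently small
neighbourhood of $\theta_*$ which does not depend on $\eta$. The proofs are in
Appendix \ref{app:convergence}.

\subsection{Subcritical regime}

Let $\theta_t^\parallel$ be the point of $M$ nearest to $\theta_t$. Let $\tau$ be
the least time such that $\eta\lambda(\theta_t^\parallel)\leq2$ for all $t\geq\tau$,
with $\tau=\infty$ if there is none. For a simple top eigenvalue, the theorems of
\cite{source,sequel} bound $\tau$ by a power of $1/\delta$.

\begin{theorem}\label{thm:sub}
For $(\mathrm B_m)$ there is $c>0$, independent of $\theta_0$, with the following
property. If $\eta=2-\delta$ and $0<\delta<\delta_0(\theta_0)$, then GD converges
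to a global minimum, but
\[
\tau\geq\exp\big(c\,\delta^{-(1-1/m)}\big).
\]
\end{theorem}

\subsection{Critical regime}

This is our main result. Since the loss is far from monotone, we measure it by
$\bar\ell_t:=\sup_{i\geq t}\ell(\theta_i)$.

\begin{theorem}\label{thm:crit}
Let $\eta=2/\lambda_*=2$.
\begin{enumerate}
\item For (A) and (B) with $0<w<2/5$,
\[
\|\theta_t-\theta_*\|=\Theta(t^{-\gamma}),\qquad\bar\ell_t=\Theta(t^{-2\gamma}),
\qquad\gamma=\frac{2-5w}{4-7w}.
\]
\item For $(\mathrm B_m)$,
\[
\|\theta_t-\theta_*\|=\Theta\big((\log t)^{-1/(2m-2)}\big),\qquad
\bar\ell_t=\Theta\big((\log t)^{-1/(m-1)}\big).
\]
\item For (A) and (B) with $2/5<w<1/2$, there is a neighbourhood of $\theta_*$
which every admissible orbit leaves.
\end{enumerate}
\end{theorem}

The exponent $\gamma$ decreases from $1/2$ to $0$ as $w$ runs through $(0,2/5)$.
Matrix completion converges at rate $t^{-1/3}$ for $w=1/4$ and at rate $t^{-1/5}$
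for $w=1/3$. For $(\mathrm B_2)$, the loss stays below $\epsilon$ only after
$\exp(\Theta(1/\epsilon))$ iterations, although the neural tangent kernel is
positive definite along $M$.

\subsection{Supercritical regime}

\begin{theorem}\label{thm:super}
Consider $(\mathrm B_m)$, or else (A) or (B) with $1/4<w<2/5$ and $m=1$. For all
sufficiently small $\alpha>0$ and all sufficiently large $t$,
\[
\|\theta_t-\theta_*\|\asymp\alpha^{1/(2m)},\qquad\bar\ell_t\asymp\alpha^{1/m},
\qquad\sum_{i<t}\ell(\theta_i)\asymp\log t,
\]
with constants independent of $\alpha$ and $\theta_0$. In particular, the iterates
converge to no periodic orbit.
\end{theorem}

Thus the average loss tends to zero while the spikes keep their height. GD spends
almost all of its time next to linearly unstable global minima.

\section{Limitations, discussion and conclusion}

None of the three theorems of \cite{source} extends to codimension two under the
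properties in Proposition \ref{prop:geometry} alone. Some further hypothesis, such
as the spectral gap of \cite{sequel}, is necessary. Several questions remain.

\myparagraph{Symmetry} Our problems are invariant under $y_1\mapsto-y_1$ and under
$y_2\mapsto-y_2$. In matrix completion this comes from the zero observations. It
lets an inactive direction decay without limit. We expect additive noise or a
symmetry-breaking perturbation to cap the waiting times, and we prove nothing about
that case.

\myparagraph{Degeneracy} The anomalous power laws hold on an open interval of
weights. The logarithmic rate of $(\mathrm B_m)$ requires $m-1$ coefficients to be
tuned. We have not treated (A) at $w=2/5$, or the supercritical regime for
$w\leq1/4$.

\myparagraph{The slowest possible rate} We do not know whether an analytic problem
with the properties of Proposition \ref{prop:geometry} can converge more slowly than
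every power of $1/\log t$ from almost every nearby initialisation.

\begin{thebibliography}{99}\small
\bibitem{agh} D. Armbruster, J. Guckenheimer and P. Holmes. Heteroclinic cycles and
modulated travelling waves in systems with $O(2)$ symmetry. \emph{Physica D} 29, 1988.
\bibitem{berthier} R. Berthier. The multiple timescales of gradient descent on the
edge of stability: a perturbative derivation of the central flow. arXiv:2609.01034.
\bibitem{central} J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter and J. D. Lee.
Understanding optimization in deep learning with central flows. \emph{ICLR}, 2025.
\bibitem{cohen} J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient
descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.
\bibitem{damian} A. Damian, E. Nichani and J. D. Lee. Self-stabilization: the
implicit bias of gradient descent at the edge of stability. \emph{ICLR}, 2023.
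\bibitem{gan} E. Gan. A bifurcation theory framework for gradient descent on the
edge of stability. arXiv:2606.15551.
\bibitem{gh} J. Guckenheimer and P. Holmes. Structurally stable heteroclinic cycles.
\emph{Math. Proc. Cambridge Philos. Soc.} 103, 1988.
\bibitem{hhg} W. M. Hirsch, H. Hanisch and J.-P. Gabriel. Differential equation
models of some parasitic infections: methods for the study of asymptotic behavior.
\emph{Comm. Pure Appl. Math.} 38, 1985.
\bibitem{catapult} A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein and
G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism.
arXiv:2003.02218.
\bibitem{litman} E. Litman. The origin of edge of stability. arXiv:2604.20446.
\bibitem{source} L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu and R. Vidal.
Convergence rates for gradient descent on the edge of stability for overparametrised
least squares. \emph{NeurIPS}, 2025. arXiv:2510.17506.
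\bibitem{sequel} L. E. MacDonald and R. Vidal. Dynamics of gradient descent with
large step size near a manifold of flat minima. arXiv:2607.08380.
\bibitem{may} R. M. May and W. J. Leonard. Nonlinear aspects of competition between
three species. \emph{SIAM J. Appl. Math.} 29, 1975.
\bibitem{mulayoff} R. Mulayoff and S. U. Stich. On the stability of nonlinear
dynamics in GD and SGD: beyond quadratic potentials. arXiv:2602.14789.
\bibitem{pataki} G. Pataki. On the rank of extreme matrices in semidefinite programs
and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} 23, 1998.
\bibitem{regis} E. Regis and S. Chewi. Unifying central flow, rod flow, and the edge
coupling. arXiv:2611.08358.
\bibitem{romanovski} V. G. Romanovski and D. S. Shafer. \emph{The Center and
Cyclicity Problems}. Birkh\"auser, 2009.
\end{thebibliography}

\appendix

\section{Case study: the geometry of the two problems}\label{app:case}

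\begin{proof}[Proof of Proposition \ref{prop:geometry}]
In (A), $f^{-1}\{0\}=\{uv=1,\ y_1=y_2=0\}$. There the rows of the Jacobian are
orthogonal, with squared norms $w(u^2+v^2)$, $u^2$ and $v^2$. Hence $0$ is a regular
value and, since $w<1/2$, $\lambda=\max\{u^2,v^2\}=e^{2|\xi|}$. The arclength element
on $M$ is $\sqrt{2\cosh2\xi}\,\mathrm d\xi$. For $\xi\neq0$, the second arclength
derivative of $\lambda$ is $(1+\tanh2|\xi|)(2-\tanh2|\xi|)\geq2$, and the corner at
$\xi=0$ is convex. The normal line $\{u=v,\ y_1=y_2=0\}$ is invariant. For a unit
vector $n=(0,0,n_1,n_2)$ one has $\nabla^3\ell[n,n]=(2n_1^2,2n_2^2,0,0)$ and
$\nabla^4\ell[n,n,n,n]=0$, so the coefficient \eqref{eq:flip} is $1/w$.

In (B), $h$ and $\varphi$ are positive, so $M$ is the $\xi$-axis and $0$ is a regular
value. The nonzero Hessian eigenvalues are $h(\pm\xi)^2$, whence
$\lambda=1+2|\xi|+2\xi^2+|\xi|^3+\xi^4/4$. The normal line $\{\xi=0,\ y_1=y_2\}$ is
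invariant by symmetry. For a unit normal $n$, the vector $\nabla^3\ell[n,n]$ is
tangent to $M$ and $\nabla^4\ell[n,n,n,n]=-6/w$, so the coefficient \eqref{eq:flip}
is $2/w$.
\end{proof}

\section{The normal form of gradient descent}\label{app:normal}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Put $\omega:=|\alpha|+|\xi|+\sqrt s$. In this proof, $o(1)$ denotes a quantity which
is uniformly small when $U$ and $|\alpha|$ are small.

\emph{Exact updates.} In (A), with $R:=uv-1$,
\begin{equation}\label{eq:A}
\frac{u'}u=1-\eta y_1^2-\eta wRe^{-2\xi},\quad
\frac{v'}v=1-\eta y_2^2-\eta wRe^{2\xi},\quad
e^{g\pm x}=\eta(1+R)e^{\pm2\xi}-1.
\end{equation}
Consequently
\begin{equation}\label{eq:Axi}
2\Delta\xi=(-\eta d+2\eta wR\sinh2\xi)\big(1+O(s+|R|)\big).
\end{equation}
In (B), $\ell=\frac12\varphi^2Q$ with $Q:=(1+2\xi^2+\xi^4/4)s+(2\xi+\xi^3)d$. Writing
$\varphi_s$ for the derivative of $\varphi$,
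\begin{equation}\label{eq:B}
\Delta\xi=-\tfrac\eta2\varphi^2\big((4\xi+\xi^3)s+(2+3\xi^2)d\big),\qquad
e^{g\pm x}=\eta\big(\varphi^2h(\pm\xi)^2+2\varphi\varphi_sQ\big)-1.
\end{equation}
Reversing the sign of $\xi$ with $R$, or $(s,Q)$, held fixed exchanges the two
multipliers. Thus $x=\xi X$, where $X$ is analytic in $(\alpha,\xi^2,R)$ or in
$(\alpha,\xi^2,s,Q)$, and equals $X_*:=2\eta/(\eta-1)$ at $\theta_*$. Set $k:=1/2$ in
(A) and $k:=1$ in (B), and define
\[
N:=2k\eta X_*=16k+O(\alpha).
\]
In particular $\omega\asymp\varepsilon$.

\emph{Admissibility.} By \eqref{eq:mult}, $y_1y_2\neq0$ is preserved. If $d'=0$, then
$d=-s\tanh2x=O(s|\xi|)$, so \eqref{eq:Axi} and \eqref{eq:B} give $\xi'=(1+o(1))\xi$.
Hence $\xi'=d'=0$ forces $\xi=d=0$.

\emph{The set $\TC$.} In (B), take $\TC:=U\cap\{s>0\}$. In (A), \eqref{eq:A} gives
\[
R'=(1-4w)R-2s+O\big((\omega+|R|)(|R|+s)\big),\qquad
s'=s+O\big((\omega+|R|)s\big).
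\]
Therefore $Z:=R+s/(2w)$ satisfies $|Z'|\leq(|1-4w|+o(1))|Z|+C\omega s$. Also
$\omega's'=(1+o(1))\omega s$ by \eqref{eq:Axi}. Fix $\beta\in(|1-4w|,1)$. For a large
constant $C_1\geq1$ and small $U$ and $|\alpha|$,
\[
|Z'|\leq\beta\max\{|Z|,C_1\omega s\},\qquad\omega's'\geq\sqrt\beta\,\omega s.
\]
Take $\TC:=U\cap\{s>0,\ |Z|\leq C_1\omega s\}$. An orbit can leave this set only by
leaving $U$. Outside it, $|Z|/(\omega s)$ contracts by the factor $\sqrt\beta$, so an
admissible orbit remaining in $U$ enters $\TC$. Until it does so,
$s_t^{3/2}\leq|Z_t|\leq\beta^t|Z_0|$. Hence $s_t$, $R_t$ and $\Delta\xi_t$ are all
$O((\beta^t|Z_0|)^{2/3})$. This bound is summable, which proves the assertion about
$U_1$. On $\TC$ we have $R=-s/(2w)+O(\omega s)$ and $\Delta R=O(\omega s)$. The two
comparisons for $E$ and $S$ follow.

\emph{Expansions.} On $\TC$, equations \eqref{eq:A}--\eqref{eq:B} now give, for both
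problems,
\begin{align*}
e^{g\pm x}&=\eta\big(1\pm2\xi+2\xi^2-ks/w\big)-1+O(\varepsilon E),\\
\Delta\xi&=-k(\eta d+4\xi s)+O(\varepsilon|\xi|s+E|d|).
\end{align*}
Averaging the logarithms in the first line yields
$g=\alpha-4\xi^2-2ks/w+O(\varepsilon E)$, which is \eqref{eq:g}. Each argument of $X$
changes by $O(\varepsilon s)$ in one step, and $X'=X_*+O(E)$. Substituting the second
line into $\Delta x=X'\Delta\xi+\xi\Delta X$ yields \eqref{eq:x}.
\end{proof}

We record some consequences, valid on $\TC$. By \eqref{eq:mult},
\begin{equation}\label{eq:exact}
P'=e^{2g}P,\quad S'=e^{2g}(S\cosh2x+D\sinh2x),\quad
D'=e^{2g}(D\cosh2x+S\sinh2x).
\end{equation}
Let $J:=E-P$. Since $2x^2\leq J$ and $D^2=(S-P)(S+P)\leq2SJ$, we have $|xD|\leq rJ$.
Hence
\[
\mathcal R:=\varepsilon x^2S+E|xD|+ED^2=O\big(\varepsilon E\min\{S,J\}\big).
\]
Equations \eqref{eq:x} and \eqref{eq:exact} give
\begin{equation}\label{eq:increments}
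\begin{aligned}
\Delta(2x^2)&=-2xD-x^2S+\tfrac12D^2+O(\mathcal R),\\
e^{-2g}S'-S&=2xD+2x^2S+O(\mathcal R).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
\emph{Part 1.} We have $g=O(|\alpha|+E)$. Up to errors
$O(\varepsilon(|\alpha|+E)S)$, equations \eqref{eq:x}, \eqref{eq:exact} and
\eqref{eq:increments} give
\begin{equation}\label{eq:DE}
\Delta E=2gS+x^2S+\tfrac12D^2,\qquad\Delta(xD)=2x^2S-\tfrac12D^2.
\end{equation}
Set $H:=E-(\rho_1+\frac14)xD$. By \eqref{eq:constants}, \eqref{eq:g} and
$D^2=S^2-P^2$, up to the same errors,
\[
\Delta H=2gS+(\tfrac12-2\rho_1)x^2S+\sigma D^2=S(2\alpha-\rho_1E)-\sigma P^2.
\]

\emph{Part 2.} Let $w=2/5$, so that $\rho_1=0$, and first let $\alpha=0$. Put
$\hat x:=4\xi$ and $\hat E:=2\hat x^2+S$. By \eqref{eq:B}, GD induces a polynomial map
of $(\hat x,S,D)$. It fixes each point of the line $S=D=0$ and commutes with the
involution $(\hat x,S,D)\mapsto(-\hat x,S,-D)$. Give the three variables weights
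$1,2,2$, and read $\hat x$ for $x$ in \eqref{eq:L}. If $F$ is homogeneous of weight
$j$, then $LF$ has weight $j+1$, and $\Delta F-LF$ has only terms of higher weight.

Start from $H:=\hat E-\frac14\hat xD$. This differs from the function in part 1 by
terms of weight at least $4$. Hence $\Delta H=-\sigma P^2$ up to terms of weight at
least $5$.

For any polynomial $H$ invariant under the involution, $\Delta H$ is invariant and
vanishes on $S=D=0$. Modulo $P^2=S^2-D^2$, it is therefore a linear combination of the
terms $\hat xD\hat E^iS^j$, of odd weight, and $\hat E^iS^{j+1}$, of even weight, with
$i,j\geq0$. Now $L\hat E=0$, and
\begin{align*}
L(S^{j+1})&=2(j+1)\hat xDS^j,\\
L(\hat xDS^j)&\equiv(j+1)\hat ES^{j+1}-(j+\tfrac32)S^{j+2}\pmod{P^2}.
\end{align*}
We treat the weights $5,6,\dots,2m+2$ of $\Delta H$ in turn, each time adding to $H$
an invariant homogeneous polynomial of weight one less. This leaves lower weights
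unchanged. Modulo $P^2$, the first identity removes all terms of an odd weight. The
second reduces the terms of weight $2n+2$ to a multiple of $\hat E^nS$, and it reduces
$S^{n+1}$ to a \emph{positive} multiple of $\hat E^nS$.

Before treating weight $2n+2$, where $2\leq n\leq m$, we may add $as^n$ to $\varphi$.
By \eqref{eq:B}, this changes both multipliers $e^{g\pm x}$ by $4(n+1)as^n$ to leading
weight. It thus changes $S'$ by $8(n+1)16^{-n}aS^{n+1}$ to leading weight, and changes
$\hat x'$ and $D'$ only in weights at least $2n+2$. At the origin $\partial_SH=1$ and
$\partial_{\hat x}H=\partial_DH=0$. So $\Delta H$ changes by $8(n+1)16^{-n}aS^{n+1}$
plus terms of higher weight. We can therefore choose $a$ so that the remaining
coefficient of $\hat E^nS$ is $0$ for $n<m$ and $-1$ for $n=m$. Starting from
$\varphi=1-5s/8$, we obtain
\begin{equation}\label{eq:zero}
\Delta H=-\hat E^mS-(\sigma+O(r))P^2+O(r^{2m+1}S).
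\end{equation}
Adding a large multiple of $s^{m+1}$ makes $\varphi$ positive on $[0,\infty)$ and
preserves \eqref{eq:zero}.

For $\alpha\neq0$, keep the same polynomial $H$ in $(\xi,s,d)$. Its linear part is
$16s$. Thus $\Delta H$ is a polynomial in $(\eta,\xi,s,d)$ which vanishes on $s=d=0$,
and whose part linear in $(\xi,s,d)$ is $16(e^{2\alpha}-1)s$. It follows that
$\Delta H-\Delta H|_{\alpha=0}=2\alpha S+O(\varepsilon|\alpha|S)$. Finally, the
quantities $\hat E,S,P$ in \eqref{eq:zero} agree with $E,S,P$ at step size $\eta$ up
to factors $1+O(\varepsilon)$. This proves \eqref{eq:energy}.
\end{proof}

\section{Convergence theorems}\label{app:convergence}

\subsection{Estimates common to the three regimes}

Fix $C_0\geq1$. Throughout this subsection we consider admissible points of $\TC$ with
\begin{equation}\label{eq:standing}
|\alpha|\leq C_0E,\qquad r\leq\bar r,
\end{equation}
where $\bar r$ is a sufficiently small constant. Then $\varepsilon=O(r)$, and
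\eqref{eq:g}, \eqref{eq:exact} and \eqref{eq:DE} give
\begin{gather}
-\Delta\log P=-2g=\tfrac14E-2\alpha+(2\kappa-\tfrac14)S+O(r^3),\label{eq:P}\\
\Delta\log E=O(S),\qquad\Delta\Lambda=\tfrac14E-2\alpha+O(S+r^3)=O(E).
\label{eq:Lambda}
\end{gather}
Put $K:=J/P=e^\Lambda-1$, which is positive by admissibility. The first lemma shows
that orbits are repelled from the symmetric set $\{x=D=0\}$, on which $K=0$.

\begin{lemma}\label{lem:K}
One has $EJ\leq4x^2E+D^2$, and
\begin{equation}\label{eq:K}
\frac{K'}K=1+\frac{-4gx^2+x^2S+\frac12D^2}{J}+O(r^3)=1+O(E).
\end{equation}
\end{lemma}

\begin{proof}
The inequality follows from $EJ=2x^2E+2x^2(S-P)+S(S-P)$. By \eqref{eq:exact},
\[
JK'/K=e^{-2g}\big(2x^2+\Delta(2x^2)\big)+e^{-2g}S'-P.
\]
Substitute \eqref{eq:increments}, using $g=O(E)$, $\Delta(2x^2)=O(rJ)$ and
$\mathcal R=O(r^3J)$.
\end{proof}

The next lemma is the key step. It shows that $E/\Lambda$ and $S/2$ have nearly equal
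sums along an orbit, although the first varies slowly and the second is concentrated
in spikes.

\begin{lemma}[Virial identity]\label{lem:virial}
Let $z:=\log|y_1/y_2|$ and $V:=xz/\Lambda$. If $\Lambda\geq1$, then $V=O(r)$ and
\begin{equation}\label{eq:virial}
\Delta V=\frac E\Lambda-\frac S2
+O\Big(\big(r+\Lambda^{-1/2}\big)\Big(S+\frac E\Lambda\Big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $S=P\cosh z$, $D=P\sinh z$ and $\Delta z=2x$. Hence
$\Lambda=\log(E/S)+\log\cosh z$, so $|z|\leq\Lambda+1$ and $V=O(r)$. Since
$z\tanh z-\log\cosh z$ is bounded,
\[
Dz=S\big(\Lambda-\log(E/S)+O(1)\big).
\]
By \eqref{eq:x}, $\Delta x=-D/2+O(rS)$. Using $1+\log(E/S)\leq2\sqrt{E/S}$, we get
\[
\Delta(xz)=2xx'+z\Delta x=E-\tfrac12S\Lambda+O\big(\sqrt{SE}+rS\Lambda\big).
\]
Now $\Delta V=(\Delta(xz)-V'\Delta\Lambda)/\Lambda$, with $V'\Delta\Lambda=O(rE)$ by
\eqref{eq:Lambda}. The claim follows because
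$2\sqrt{SE}/\Lambda\leq\Lambda^{-1/2}(S+E/\Lambda)$.
\end{proof}

\begin{lemma}\label{lem:clock}
Fix $b\in(0,1/4]$. There are $\bar r$ and $\bar\Lambda$ with the following property.
Suppose that \eqref{eq:standing} and $2\alpha\leq(\frac14-b)E$ hold at all times in
$[t_1,t_2)$.
\begin{enumerate}
\item $\Lambda$ increases on this interval, and $\Delta\Lambda\asymp E$ whenever
$\Lambda\geq1$.
\item If $\Lambda_{t_1}\geq\bar\Lambda$ and $t_2<\infty$, then
\[
c\sum_{t_1\leq t<t_2}S_t-1\leq\log\frac{\Lambda_{t_2}}{\Lambda_{t_1}}
\leq C\sum_{t_1\leq t<t_2}S_t+1.
\]
\item If $t_2=\infty$, then $\Lambda_t\to\infty$ and $\sum_tS_t=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:P}, $-4g\geq bE$. Lemma \ref{lem:K} then gives $\Delta\log K\asymp E$.
Part 1 follows from $\Lambda=\log(1+K)$.

By part 1, $\Delta\log\Lambda\asymp E/\Lambda$. For small $\bar r$ and large
$\bar\Lambda$, summing \eqref{eq:virial} over $[t_1,t_2)$ gives
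\[
\Big|\sum E_t/\Lambda_t-\tfrac12\sum S_t\Big|
\leq\tfrac1{10}\sum(S_t+E_t/\Lambda_t)+O(\bar r).
\]
This proves part 2.

Let $t_2=\infty$. If $\sum E_t$ were finite, then so would be $\sum S_t$. By
\eqref{eq:Lambda}, $\log E_t$ would have a finite limit, which is absurd. So
$\sum E_t=\infty$, whence $K_t$ and $\Lambda_t$ tend to infinity. Part 2, applied from
a later time, gives $\sum S_t=\infty$.
\end{proof}

Call $t$ a \emph{spike} if $S_t\geq E_t/2$.

\begin{lemma}\label{lem:spike}
Suppose that \eqref{eq:standing} holds from time $t$ on and that $\sum_iS_i=\infty$.
Then there is a spike $T\geq t$ with $\ell(\theta_T)\asymp E_t$.
\end{lemma}

\begin{proof}
At a time which is not a spike, $|x|\geq r/2$ and $\Delta x=O(r^2)$, so $x$ keeps its
sign. By \eqref{eq:exact} and \eqref{eq:Lambda}, $\Delta(D/r)=2(x/r)S+O(rS)$. Since
$|D|/r\leq\bar r$, any interval without spikes has $\sum S_i\leq4\bar r$. There is
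therefore a first spike $T\geq t$, and $E_T\asymp E_t$ by \eqref{eq:Lambda}.
\end{proof}

\begin{lemma}\label{lem:convergence}
Suppose that $\rho>0$ in \eqref{eq:energy}, and that $\theta_0$ is admissible and
close enough to $\theta_*$.
\begin{enumerate}
\item If $\alpha\leq0$ is small, the orbit enters $\TC$ and stays there with
$r\leq\bar r$ and $\Delta H\leq-|\alpha|S$.
\item If $\alpha=0$, then $H_t\to0$, $\Lambda_t\to\infty$ and $\sum S_t=\infty$.
\item For $(\mathrm B_m)$, the ratio $W:=H^m/P$ increases whenever
$-H^m\leq\alpha\leq0$ and $\Lambda\geq\bar\Lambda$. If $\alpha=0$, then $W_t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha\leq0$, \eqref{eq:energy} gives $\Delta H\leq-S(|\alpha|+cH^m)$. Together
with Theorem \ref{thm:normal}, this proves part 1. Part 2 follows from the same
inequality and Lemma \ref{lem:clock}.

For part 3, note that $P^2/E\leq Se^{-\Lambda}$. Hence
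$\Delta\log H=O((E^{m-1}+e^{-\Lambda})S)$. After decreasing $\bar r$ and increasing
$\bar\Lambda$ if necessary, \eqref{eq:P} gives $\Delta\log W\geq E/8$. For $\alpha=0$,
we have $\sum E_t=\infty$ by part 2.
\end{proof}

\subsection{Subcritical regime}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Here $\alpha<0$ and $|\alpha|\asymp\delta$. By Lemma \ref{lem:convergence},
\begin{equation}\label{eq:budget}
\sum_tS_t\leq H_0/|\alpha|.
\end{equation}
Since $\Delta\xi=O(S)$, the orbit converges to a point of $M$.

By the same lemma, the orbit of $\theta_0$ for $\alpha=0$ has $\Lambda>\bar\Lambda$ and
$W>1$ at some time $t_1$. By continuity, these inequalities hold at time $t_1$ for all
small $|\alpha|$. Moreover $H_{t_1}$ and $\Lambda_{t_1}$ stay between positive
constants depending on $\theta_0$.

Let $t_2>t_1$ be the first time at which $H^m\leq|\alpha|$. On $[t_1,t_2)$ we have
$|\alpha|<H^m\leq E$, so Lemma \ref{lem:clock} applies. By \eqref{eq:budget} and part 3
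of that lemma, $t_2$ is finite. Both $\Lambda$ and $W$ increase on the interval, so
$P\leq H^m$ there. Now \eqref{eq:energy} gives $0\leq-\Delta H\leq CSH^m$, and hence
$\Delta(H^{1-m})\leq CS$. Summing,
\[
\sum_{t_1\leq t<t_2}S_t\geq c\big(|\alpha|^{-(1-1/m)}-H_{t_1}^{1-m}\big).
\]
By Lemma \ref{lem:clock} and $\Delta\Lambda\leq1$, for all small $|\alpha|$,
\[
t_2\geq\Lambda_{t_2}-\Lambda_{t_1}\geq\exp\big(c|\alpha|^{-(1-1/m)}\big),
\]
with $c$ independent of $\theta_0$.

If every time in $[t_2/2,t_2)$ were a spike, then $\sum S_t\geq ct_2|\alpha|^{1/m}$,
contradicting \eqref{eq:budget}. So some $t$ in this interval has
$|x_t|\geq r_t/2\geq c|\alpha|^{1/(2m)}$. At that time
$\eta\lambda(\theta_t^\parallel)\geq(2-\delta)(1+2|\xi_t|)>2$. Thus $\tau\geq t_2/2$.
\end{proof}

\subsection{Critical regime}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Here $\alpha=0$. Write $\Sigma_t:=\sum_{i<t}S_i$. In parts 1 and 2, Lemma
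\ref{lem:convergence} shows that $H_t$ eventually decreases to $0$, while $\Lambda_t$
and $\Sigma_t$ tend to infinity. By Lemmas \ref{lem:clock} and \ref{lem:spike}, for
large $t$,
\begin{equation}\label{eq:three}
\Delta\Lambda_t\asymp E_t,\qquad\log\Lambda_t\asymp\Sigma_t,\qquad
\bar\ell_t\asymp E_t\asymp\|\theta_t-\theta_*\|^2.
\end{equation}
It remains to find the order of $E_t$.

\emph{Part 1.} Since $P^2/E\leq Se^{-\Lambda}$, \eqref{eq:energy} with $m=1$ gives
\begin{equation}\label{eq:logH}
\Delta\log H=-\rho S+O\big((r+e^{-\Lambda})S\big).
\end{equation}
Put $a_t:=S_t+E_t/\Lambda_t$ and $\epsilon_t:=r_t+\Lambda_t^{-1/2}$. By
\eqref{eq:Lambda}, $\Delta\log\Lambda_t=E_t/(4\Lambda_t)+O(\epsilon_ta_t)$. Combining
this with \eqref{eq:virial} and \eqref{eq:logH}, the leading terms cancel:
\begin{equation}\label{eq:cancel}
\Delta\Big(\log\Lambda_t+\frac1{8\rho}\log H_t-\frac14V_t\Big)=O(\epsilon_ta_t).
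\end{equation}
By \eqref{eq:three}, $A_t:=\sum_{i<t}a_i\asymp\Sigma_t$. Equations \eqref{eq:three} and
\eqref{eq:logH} then give $\epsilon_t=O(e^{-cA_t})$. As $a_t$ is bounded, comparison
with an integral shows that $\sum\epsilon_ta_t<\infty$. The expression in parentheses
in \eqref{eq:cancel} is therefore bounded, and so $E_t\asymp\Lambda_t^{-8\rho}$.

Now $\Delta\Lambda\asymp E$ gives $\Delta(\Lambda^{1+8\rho})\asymp1$. Hence
$\Lambda_t^{1+8\rho}\asymp t$ and $E_t\asymp t^{-8\rho/(1+8\rho)}$. For
$\rho=(2-5w)/(12w)$, one has $4\rho/(1+8\rho)=(2-5w)/(4-7w)$.

\emph{Part 2.} Since $W_t\to\infty$, we have $P_t^2\leq S_tP_t=o(S_tH_t^m)$. Thus
\eqref{eq:energy} gives $\Delta(H^{1-m})\asymp S$ for large $t$, and
\[
E_t^{1-m}\asymp\Sigma_t\asymp\log\Lambda_t.
\]
Since $\Delta\Lambda\asymp H$ and $H$ decreases, $ctE_t\leq\Lambda_t\leq Ct$ for large
$t$. But $\log(1/E_t)=O(\log\log\Lambda_t)$, so $\log\Lambda_t/\log t\to1$. Therefore
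$E_t\asymp(\log t)^{-1/(m-1)}$.

\emph{Part 3.} Now $m=1$ and $\rho<0$. Suppose that an admissible orbit remains in a
sufficiently small neighbourhood of $\theta_*$. It enters $\TC$, and Lemma
\ref{lem:clock} gives $\Lambda_t\to\infty$ and $\Sigma_t\to\infty$. Equation
\eqref{eq:logH} still holds, so eventually $\Delta\log H\geq|\rho|S/2$. Then
$H_t\to\infty$, a contradiction.
\end{proof}

\subsection{Supercritical regime}

\begin{proof}[Proof of Theorem \ref{thm:super}]
In all the cases considered, $\rho>0$ and $0\leq\rho_1<1/4$. Here $o(1)$ denotes a
quantity which tends to zero with $\alpha$, uniformly in $\theta_0$.

\emph{Step 1: confinement.} By \eqref{eq:energy}, $\Delta\log H=O(\alpha+E)$, and $H$
decreases whenever $\rho H^m\geq4\alpha$. So the orbit enters $\TC$ and stays there
with $r\leq\bar r$.

We claim that $\sum S_t=\infty$. Otherwise $S_t\to0$, and $x_t$ has a limit $x_\infty$
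by \eqref{eq:x}. By \eqref{eq:g}, one of the two exponents $g_t\pm x_t$ then has lower
limit at least $\alpha+|x_\infty|-Cx_\infty^2>0$. The corresponding $|y_j|$ tends to
infinity, which is impossible.

\emph{Step 2: bounds on $E$.} Let $E_-$ and $E_+$ be the lower and upper limits of
$E_t$, and let $P_+:=\limsup P_t$. Apply Lemma \ref{lem:fluctuation} to $-H_t$ with
weights $S_t$. By \eqref{eq:energy}, this gives $E_+=O(\alpha^{1/m})$. Hence eventually
$\varepsilon=o(1)$ and $H_{t+1}=(1+o(1))E_t$. Applying the lemma again to $-H_t$ and to
$H_t$, and using $P^2\leq SP$ and $P\leq E$, we obtain
\begin{equation}\label{eq:limits}
(1-o(1))\rho E_+^m\leq2\alpha
\leq(1+o(1))\big(\rho E_-^m+\sigma\min\{E_-,P_+\}\big).
\end{equation}
In every case $\rho E_-^m=(\rho_1+o(1))E_-$. Since $\rho_1+\sigma=2\kappa$, eventually
$\alpha\leq(1+o(1))\kappa E_t$. In particular, \eqref{eq:standing} eventually holds with
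$C_0=4\kappa$.

\emph{Step 3: a lower bound on $K$.} Let $\bar K:=1/(16\kappa)$. If $K\leq\bar K$, then
$E\leq(1+\bar K)S$. By \eqref{eq:g} and step 2,
\[
-4g\geq4\kappa S-4\alpha-O(r^3)\geq-(\tfrac14+o(1))S.
\]
The numerator in \eqref{eq:K} is then at least $\frac12(x^2S+D^2)\geq cEJ$, so
$\Delta\log K\geq cE\geq c\alpha$. As $\Delta\log K=o(1)$ at all late times, eventually
$K_t\geq\bar K/2$. That is, $E_t\geq(1+\bar K/2)P_t$.

\emph{Step 4: $P_t\to0$.} Suppose that $P_+>0$, and set
$\bar E:=\max\{E_-,(1+\bar K/2)P_+\}$. Along times at which $P_{t+1}\to P_+$, we have
$\liminf g_t\geq0$ and $P_t=(1+o(1))P_+$. By \eqref{eq:P}, step 3 and $S\geq P$,
\[
2\alpha\geq(1-o(1))\big(\tfrac14\bar E+(2\kappa-\tfrac14)P_+\big).
\]
On the other hand, \eqref{eq:limits} gives
$2\alpha\leq(\rho_1+o(1))\bar E+(2\kappa-\rho_1)P_+$. Subtracting,
\[
(\tfrac14-\rho_1)(\bar E-P_+)\leq o(1)\bar E.
\]
For small $\alpha$ this contradicts $\bar E\geq(1+\bar K/2)P_+$.

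\emph{Step 5: conclusion.} With $P_+=0$, \eqref{eq:limits} gives
$\rho E_t^m=(2+o(1))\alpha$ for large $t$. This is the first estimate, and Lemma
\ref{lem:spike} gives the second. It also shows that $2\alpha=(\rho_1+o(1))E_t$, so
Lemma \ref{lem:clock} applies with $b=(\frac14-\rho_1)/2$. Hence
$\Lambda_t\asymp\alpha^{1/m}t$ and $\sum_{i<t}S_i\asymp\log t$ for large $t$, which is
the third estimate.

The average loss tends to zero, so a limiting periodic orbit would have zero loss. That
would contradict the second estimate.
\end{proof}

\section{An elementary lemma}

The following is a discrete, weighted form of the fluctuation lemma of \cite{hhg}.

\begin{lemma}\label{lem:fluctuation}
Let $a_t$ be a bounded real sequence with lower limit $a_-$, and let $b_t>0$ be weights
with $\sum b_t=\infty$. Along some sequence of times tending to infinity,
$a_{t+1}\to a_-$ and $\limsup(a_{t+1}-a_t)/b_t\leq0$.
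\end{lemma}

\begin{proof}
Otherwise there are $\epsilon>0$ and $T$ such that, for $t\geq T$, the inequality
$a_{t+1}\leq a_-+\epsilon$ implies $a_{t+1}-a_t\geq\epsilon b_t$. It then also implies
$a_t\leq a_-+\epsilon$. Since it holds for arbitrarily large $t$, backward induction
shows that it holds for all $t\geq T$. Thus $a_t\to\infty$, a contradiction.
\end{proof}

\end{document}
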